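# Tight Approximation Algorithms for Active Hypothesis Testing in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner controls a system that is one of $n$ known Markov decision processes. It must identify the true one, or a given function of it, with error at most $\delta$ and at minimum expected cost. We give a quasi-polynomial-time $O(\log^2 n/\log\log n)$-approximation whenever the system can be restarted. The ratio does not depend on the number of states or actions, the horizon, the noise, the prior, or $\delta$. Under the complexity assumptions used for group Steiner tree, it is optimal up to a constant factor. In polynomial time we obtain ratio $O(n^\varepsilon)$ in general, and a polylogarithmic ratio for noisy testing with metric switching costs. The general upper bounds also hold for Bayes-optimal goal reaching in an unknown MDP. The main tool is a *median kernel*, a single MDP that measures how informative every policy is.

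## 1 Introduction

Suppose that a learner must decide which of $n$ models describes a system, and that its experiments change the state of that system. A robot has to travel before it can measure. A fault may show up only after a long sequence of inputs. A reinforcement learning agent has to reach the states where its candidate models disagree, without knowing which model governs the way there.

This is *active sequential hypothesis testing* (ASHT) with controlled Markov dynamics. The classical theory describes its optimal cost as the error probability tends to zero. That limit ignores the cost of finding a good guess, which can dominate when $n$ is large. Gan, Jia and Li [1] therefore asked for efficient algorithms whose cost is comparable to the optimum at the given error level. For the stateless problem they gave the ratio $O(s^{-1}\log(n/\delta)\log n)$, where $s$ is the least nonzero divergence between outcome distributions, and they left the dependence on $s$ open.

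*We determine the best quasi-polynomial-time ratio for the general problem, with arbitrary noise and hypothesis-dependent dynamics.* Provided the system can be restarted, it is $\Theta(\log^2 n/\log\log n)$. The lower bound, which rests on complexity assumptions, already holds for noiseless search on a tree.

| | Noise | Dynamics | Guarantee |
|---|---|---|---|
| [2, 3] | Yes | None | Asymptotic |
| [4, 5] | Yes | Markov | Asymptotic |
| [1] | Separated | None | $O(s^{-1}\log(n/\delta)\log n)$ |
| [7] | No | Metric on $m$ points | $O(\log^2 m\log n)$ |
| This work | Yes | Metric on $m$ points | $O(\log^{2+\varepsilon} m\log n)$ |
| This work | Yes | Markov | $O(\log^2 n/\log\log n)$, quasi-polynomial time |

*Table 1: Comparison with earlier guarantees.*

The proof has two parts. First we reduce testing among $n$ MDPs to a coverage problem in one known MDP, losing a factor $O(\log n)$. This reduction is the main contribution. Then we approximate the coverage problem by a linear program whose size does not depend on the horizon.

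**Related Work.** We draw on three lines of research.

(a) **Sequential design and exploration.** Chernoff [2] and Naghshvar and Javidi [3] proved asymptotic optimality for stateless testing. Markov models and best-policy identification are treated asymptotically in [4, 5]. Exact finite-horizon planning with a hidden model is PSPACE-hard [6]. Comparing models to a reference model in Hellinger distance is central to the decision-estimation coefficient [11]. We need a reference that is itself an explicit MDP and works for all policies at once.

(b) **Approximation algorithms for decision trees.** Besides [1], stateless noisy models are studied in [9, 10]. Gupta, Nagarajan and Ravi [7] handle travel costs without noise; see also [8]. Their algorithm plans for the majority outcome of each test, and the median kernel extends that idea. We know of no earlier polylogarithmic ratio when the transitions are random and depend on the hypothesis.

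(c) **Submodular orienteering.** For deterministic dynamics, our coverage problem has quasi-polynomial-time approximations [12, 13] and is related to group Steiner tree [14]. Rohwedder and Zenklusen [15] obtain horizon-dependent ratios for submodular MDPs, using linear programs whose policies remember a few past states. Section 5 is a self-contained, horizon-free version of that idea for coverage objectives.

## 2 Model

Let $H$ be a set of $n$ hypotheses. The true hypothesis $h^*$ is drawn from a known prior $\pi$ with full support. A non-constant map $f$ assigns an *answer* to each hypothesis. Taking $f(h)=h$ gives identification, and taking $f(h)$ to be a designated optimal policy of $h$ gives best-policy identification.

There are a finite set $S$ of *states*, an initial state $x_0$, and a finite set $A$ of *actions* with costs $c(a)\ge1$. In state $x$, the available actions form a known set $A(x)$. A *kernel* $P$ assigns to each action $a$ a distribution $P_a$ on $S$. Each hypothesis $h$ has a known kernel $P_h$. Performing $a$ moves the system to a state drawn from $P_{h^*,a}$, which the learner observes.

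To put a family of MDPs in this form, let an action be a state–control pair, and include any observed signal in the state. The model of [1] with finitely many outcomes is the case $A(x)=A$.

An algorithm has **$\delta$-PAC-error** if, under every $h$, it stops almost surely and answers $f(h)$ with probability at least $1-\delta$. Let $\mathrm{OPT}_\delta$ be the infimum of the expected cost, under $\pi$, of such algorithms. We assume that it is finite and that $0<\delta\le 1/4$. An algorithm can answer without acting with probability at most $2\delta$, so $\mathrm{OPT}_\delta\ge1/2$.

Call $x$ a *home state* if $A(x)\supseteq A(x_0)$.

**Assumption 1 (Returnability).** A given procedure reaches a home state from any state, under any hypothesis, at expected cost at most $R$.

If the system can be restarted for free, then $R=0$. A finite $R$ exists whenever $x_0$ is reachable from every state under every hypothesis, since one can act at random.

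**Definition 1.** A **policy** $\sigma$ starts at $x_0$ and chooses available actions until it halts, using its observations and private randomness. It must halt almost surely under every kernel. Its *transcript* lists its actions $a_t$, the outcomes $y_t$, and its answer if it gives one. We write $P^\sigma$ for the law of the transcript under kernel $P$.

The probability of a transcript is $\prod_t P_{a_t}(y_t)$ times a factor that does not depend on $P$.

Let $N$ be the input size. Since actions are issued one at a time, we say that an algorithm *runs in time* $t(N)$ if its expected total running time is at most $t(N)(\mathrm{OPT}+R)$. Arithmetic on likelihoods is counted at unit cost.

## 3 Approximation Guarantees

**Theorem 1.** Under Assumption 1, there are algorithms with $\delta$-PAC-error and

1. expected cost $O(\log^2 n/\log\log n)\,(\mathrm{OPT}_\delta+R)$, running in time $N^{O(\log^2 n)}$;
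2. expected cost $O(d\,n^{1/d}\log n)\,(\mathrm{OPT}_\delta+R)$, running in time $N^{O(d)}$, for any integer $d\ge1$.

In the *goal-reaching* problem, the learner must perform a designated action that is available only in certain states. It need not identify anything. The optimum $\mathrm{OPT}^{\rm goal}$ is the expected cost of the Bayes-optimal strategy.

**Theorem 2.** Both bounds of Theorem 1 hold for goal reaching, with $\mathrm{OPT}^{\rm goal}$ in place of $\mathrm{OPT}_\delta$.

In the *switching-cost* problem, $m\ge2$ repeatable tests and a starting point lie in a metric space. A test costs its own price, which is at least 1, plus the distance from the previous location. Its outcome law depends only on the test and the hypothesis.

**Theorem 3.** For each fixed $\varepsilon>0$, the switching-cost problem has a polynomial-time algorithm with $\delta$-PAC-error and expected cost $O(\log^{2+\varepsilon}m\,\log n)\,\mathrm{OPT}_\delta$.

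The first bound of Theorem 1 is best possible.

**Theorem 4.** Consider randomized quasi-polynomial-time algorithms with $\delta$-PAC-error, on instances with deterministic transitions and $\delta=1/(4n)$.

1. For $R=0$, none has ratio $o(\log^2 n/\log\log n)$, if the Projection Games Conjecture holds and $\mathrm{NP}\not\subseteq\bigcap_{\varepsilon>0}\mathrm{BPTIME}(2^{N^\varepsilon})$.
2. For $R=0$, none has ratio $\log^{2-\varepsilon}n$ for a fixed $\varepsilon>0$, unless NP has randomized quasi-polynomial-time algorithms.
3. For unrestricted $R$, none has cost $N^{O(1)}\,\mathrm{OPT}_\delta$, unless NP has such algorithms.

We add three remarks.

1. *Dynamics.* The ratios in Theorem 1 depend on $n$ alone. There is no horizon, mixing time or minimum transition probability in them.
2. *Noise and error.* No separation parameter appears, and likelihood ratios may be infinite. The algorithm meets the same $\delta$ as the optimum.
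3. *Return cost.* The bounds are true approximation ratios whenever $R=O(\mathrm{OPT}_\delta)$, for example with a unit-cost reset. By Theorem 4(3), the term $R$ cannot be dropped in general.

## 4 Testing Algorithm

For a vector of *rates* $w\in[0,1]^A$, define the *coverage*
$$\mathrm{Cov}_Q(\sigma,w)=\mathbb E_{Q^\sigma}\min\Big\{1,\sum_t w(a_t)\Big\}.$$

**Definition 2.** An **$(\alpha,\beta)$-planner**, with $\alpha,\beta\ge1$, receives a kernel $Q$, a budget $B\ge1$, and at most $2n$ *targets* $(\omega_i,w_i)$ with weights $\omega_i\ge0$. The *score* of a policy is $\sum_i\omega_i\mathrm{Cov}_Q(\sigma,w_i)$. The planner returns a policy that

- has expected cost at most $\beta B$ under every kernel, and
- scores at least $1/\alpha$ times as much as any policy that never spends more than $B$.

**Proposition 1.** Given an $(\alpha,\beta)$-planner, the algorithm below has $\delta$-PAC-error and expected cost $O(\alpha\beta\log n)(\mathrm{OPT}_\delta+R)$.

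**Background: Hellinger Divergences.** For distributions $P,Q$ and $0<\lambda\le1/2$, let
$$D_\lambda(P,Q)=1-\sum_y P(y)^{1-\lambda}Q(y)^\lambda\in[0,1].$$
Write $D=D_{1/2}$, so that $D(P,Q)=\frac12\|\sqrt P-\sqrt Q\|_2^2$. The divergence between two transcript laws is comparable to a coverage.

**Lemma 1.** Let $P,Q$ be kernels and $w(a)=D_\lambda(P_a,Q_a)$. For every policy $\sigma$,
$$\tfrac1{10}\mathrm{Cov}_P(\sigma,w)\le D_\lambda(P^\sigma,Q^\sigma)\le12\,\mathrm{Cov}_P(\sigma,w).$$

Bounds of this type are known from the theory of Hellinger processes [20]; see also [21]. We prove this one because we need constants that are uniform in $\lambda$.

**Challenge.** A natural approach is to run, repeatedly, the policy that is most informative under the current posterior. Finding that policy is a planning problem with a hidden model. Lemma 1 suggests planning in one reference MDP instead, but the two obvious references fail.

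1. A plan made for a sampled hypothesis may be informative only when the sample is correct, which can have probability $1/n$.
2. The posterior average of the kernels can be far from almost every hypothesis. An outlier of weight $\varepsilon$ changes its transcript law substantially within $1/\varepsilon$ steps, even if all other hypotheses agree.

**Median-and-Cover Algorithm.** We take a median separately for each action, using the metric median from robust estimation [22].

**Definition 3.** Let $p$ be a distribution on $H$. Let $\varrho_g(a)$ be the least $\varrho$ with $p\{h:D(P_{g,a},P_{h,a})\le\varrho\}>1/2$. The **median kernel** of $p$ is given by $Q_a=P_{g(a),a}$, where $g(a)$ is the first hypothesis minimizing $\varrho_g(a)$.

Let $I_p(\sigma)$ be the mutual information between $h\sim p$ and a transcript drawn from $P_h^\sigma$.

**Lemma 2.** If $Q$ is the median kernel of $p$, then every policy satisfies
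$$\sum_h p_h\,D(Q^\sigma,P_h^\sigma)\le960\,I_p(\sigma).$$

Thus a policy that separates the hypotheses from $Q$ also separates them from each other.

Let $K$ be a large absolute constant, and set
$$\lambda=\frac1{\log_2(1/\delta)},\qquad B_k=2^k(1+R),\qquad \theta_j=\frac{2^{-j}\delta}{n},\qquad T_j=\lceil K\alpha(j+\ln n)\rceil.$$
Note that $\lambda\le1/2$ and $\delta^\lambda=1/2$. Call $h$ a *rival* of $g$ if $f(h)\ne f(g)$.

> **Algorithm 1: Median-and-Cover, copy $j$**
>
> Initialize $U=H$ and $L_h=1$ for all $h$. In stage $k=0,1,\dots$, first discard from $U$ every $g$ with $L_g<\max_{h\in H}L_h/(4n)$. Then perform $T_j$ *rounds*:
>
> 1. Set $p_h\propto\pi_hL_h\mathbf 1\{h\in U\}$. If all these numbers are zero, this copy does nothing further.
> 2. For each $g$ with $p_g>0$, let $q^g$ be the distribution on the rivals of $g$ with $q^g_h\propto L_h^\lambda$. Set $q=\sum_gp_gq^g$.
> 3. Let $Q$ be the median kernel of $p$. Call the planner with $Q$, budget $B_k$, and two targets for each $h$: weight $p_h$ with rates $D(Q_a,P_{h,a})$, and weight $q_h$ with rates $D_\lambda(Q_a,P_{h,a})$.
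> 4. Run the returned policy and multiply each $L_h$ by $\prod_tP_{h,a_t}(y_t)$. Return to a home state, ignoring the outcomes on the way.
> 5. If some $g\in H$ has $L_h\le\theta_jL_g$ for all its rivals $h$, answer $f(g)$.

The full algorithm interleaves independent copies, a device also used in [23]. In *epoch* $\ell=1,2,\dots$, each copy $j\le\ell$ runs its stage $\ell-j$. The first answer produced is returned.

**Proof Sketch for Proposition 1.** The error bound is a standard likelihood-ratio argument. The cost bound has three steps, proved in Appendix B.

(A) Once $B_k$ is well above the optimal algorithm's cost on most of the posterior mass, some policy of budget $B_k$ has score $\Omega(1)$.

(B) The planner's policy then makes progress $\Omega(1/\alpha)$. It either lowers the posterior entropy or gathers evidence against the rivals of $h^*$. In a stage of copy $j$, the expected total progress is $O(j+\log n)$.

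(C) Hence such a stage usually ends with an answer. A doubling argument, as in minimum-latency problems [19], bounds the expected cost.

## 5 Planning Algorithm

**Proposition 2.** Let $b,d\ge1$ be integers with $\binom{b+d}{d}\ge2n$. There is a $(12(b+2),1)$-planner that solves one linear program of size $N^{O(d)}$.

**Background: Occupancy Measures.** Additive rewards in a known MDP can be optimized by a linear program [25]. Coverage is not additive, since a policy gains nothing by covering a target twice. Tracking the covered targets exactly would take exponentially many states.

**Our Algorithm.** We cut a trajectory at *checkpoints*, where it covers a new target. There are at most $2n$ checkpoints, however long the trajectory is. We optimize over policies that remember at most $d+1$ of them, on a schedule related to binomial checkpointing [24]. The linear program counts targets with multiplicity, but it limits the conditional expected number of repeats.

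**Analysis.** Appendix C shows that a target, once covered, recurs at most $b+1$ times in expectation. So the linear program overestimates the value of its own solution by a factor of at most $b+2$.

**Proof of Theorem 1.** Let $r=2n$, and use $\binom{b+d}d\ge\max\{(d/b)^b,(b/d)^d\}$. For part 1, take $b=\lceil\log_2r/\log_2\log_2r\rceil$ and $d=b\lceil\log_2r\rceil$. For part 2, take $b=\lceil d\,r^{1/d}\rceil$. Now apply Propositions 1 and 2. The running time is checked at the end of Appendix B. ∎

## 6 Conclusions

For restartable systems, noise and unknown dynamics do not change the quasi-polynomial-time approximability of active testing beyond that of noiseless search on a tree. Our constants are large, and we have not evaluated the algorithm empirically. A polylogarithmic ratio in polynomial time remains open for general dynamics; by Proposition 1, a better planner would suffice. We also do not know whether the ratio is tight for constant $\delta$ or for goal reaching.

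## A Prerequisite: Divergences Between Transcripts

We use the standard bounds $\mathrm{TV}\le\sqrt{2D}$ and $2D\le\mathrm{KL}$. We also use Ville's inequality: a nonnegative supermartingale with initial value $Y_0$ satisfies $\Pr[\sup_tY_t\ge x]\le Y_0/x$.

**Proof of Lemma 1.** Work under $P$. Write $\Delta=D_\lambda(P^\sigma,Q^\sigma)$, $w_t=w(a_t)$ and $W_t=w_1+\dots+w_t$, and let
$$M_t=\prod_{s\le t}\big(Q_{a_s}(y_s)/P_{a_s}(y_s)\big)^\lambda.$$
After the policy halts, set $w_t=0$ and keep $M_t$ constant. Let $\mathcal F_t$ contain the first $t$ steps and the choice of the next action.

We have $\mathbb E[M_t\mid\mathcal F_{t-1}]=(1-w_t)M_{t-1}$. Since $2\lambda\le1$, Jensen's inequality shows that $M_t^2$ is also a supermartingale. In particular $M$ is uniformly integrable, and $\mathbb EM_\infty=1-\Delta$. So every stopping time $\tau\le\infty$ satisfies
$$1-\mathbb EM_\tau=\mathbb E\sum_{t\le\tau}M_{t-1}w_t\le\Delta,\qquad \mathbb E(1-M_\tau)^2\le2-2\,\mathbb EM_\tau\le2\Delta.\tag{1}$$

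*Lower bound.* Let $\tau$ be the first time that $M_t<1/2$. By (1), $\Pr[\tau<\infty]\le8\Delta$. If $\tau=\infty$, then $W_\infty\le2\sum_tM_{t-1}w_t$. Hence $\mathbb E\min\{1,W_\infty\}\le8\Delta+2\Delta$.

*Upper bound.* Let $\zeta$ be independent and uniform on $[0,1]$, and add it to $\mathcal F_0$. Then $\tau=\inf\{t\ge0:W_{t+1}>\zeta\}$ is a stopping time with $\Pr[\tau<\infty]=\mathrm{Cov}_P(\sigma,w)$.

If $t\le\tau$, then $W_t\le1$. Given a transcript with $W_t\le1$, the event $\tau=t-1$ has probability $w_t$. Therefore
$$1-\mathbb EM_\tau\le\mathbb E\sum_tM_{t-1}w_t\mathbf 1\{W_t\le1\}\le\mathbb E[M_\tau;\tau<\infty].$$
It follows that $\Delta\le1-\mathbb E[M_\tau;\tau=\infty]\le2\,\mathbb E[M_\tau;\tau<\infty]$. Using $x\le3+(1-x)^2/8$ and (1), we get $\Delta\le6\,\mathrm{Cov}_P(\sigma,w)+\Delta/2$. ∎

**Proof of Lemma 2.** Fix $g$, and put $u(a)=D(P_{g,a},Q_a)$ and $w_h(a)=D(P_{g,a},P_{h,a})$.

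The sets defining $\varrho_g(a)$ and $\varrho_{g(a)}(a)$ each have mass above $1/2$, so they intersect. Since $\sqrt D$ is a metric and $\varrho_{g(a)}(a)\le\varrho_g(a)$, this gives $u(a)\le4\varrho_g(a)$. By the minimality of $\varrho_g(a)$,
$$p\{h:w_h(a)\ge u(a)/4\}\ge1/2.$$

Fix an action sequence and let $u_t=u(a_t)/\max\{1,\sum_su(a_s)\}$. Then $\sum_tu_t=\min\{1,\sum_tu(a_t)\}\le1$, and so
$$\sum_hp_h\min\Big\{1,\sum_tw_h(a_t)\Big\}\ge\sum_t\sum_hp_h\min\{w_h(a_t),u_t\}\ge\frac18\sum_tu_t.$$
Take expectations under $P_g^\sigma$ and apply both halves of Lemma 1:
$$D(P_g^\sigma,Q^\sigma)\le12\cdot8\cdot10\sum_hp_hD(P_g^\sigma,P_h^\sigma).$$

Now average over $g\sim p$. Let $X=\sqrt{P_g^\sigma}$, a random vector in $\ell_2$, and let $\bar P=\sum_gp_gP_g^\sigma$. Then
$$\sum_{g,h}p_gp_hD(P_g^\sigma,P_h^\sigma)=\mathbb E\|X-\mathbb EX\|^2\le\mathbb E\big\|X-\sqrt{\bar P}\big\|^2\le\sum_gp_g\mathrm{KL}(P_g^\sigma,\bar P)=I_p(\sigma).\qquad∎$$

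We also need to transfer evidence from the median kernel to the true hypothesis.

**Lemma 3.** For distributions $P,P',Q$ and $0<\lambda\le1/2$,
$$D_\lambda(Q,P')\le2D_\lambda(P,P')+4D(P,Q).$$

*Proof.* Fix $y$. For real $u$, let
$$\psi(u)=(1-\lambda)u^2+\lambda P'(y)-|u|^{2-2\lambda}P'(y)^\lambda.$$
The weighted AM–GM inequality gives $\psi\ge0$. Since $2-2\lambda\ge1$, the function $\psi(u)-u^2$ is concave. Hence
$$\psi(u)\le\psi(u)+\psi(2v-u)\le2\psi(v)+2(u-v)^2.$$
Set $u=\sqrt{Q(y)}$ and $v=\sqrt{P(y)}$, and sum over $y$. ∎

## B Proof of Proposition 1

Every round starts at a home state and uses only the data of its own copy. We may therefore view each copy as running alone until it answers. Given $h^*$, the copies are independent. Step 2 is well defined, because if all rivals of $g$ had likelihood zero, the copy would already have answered.

### B.1 Error Analysis

Under $h$, each ratio $L_g/L_h$ is a nonnegative supermartingale starting at 1. Copy $j$ answers wrongly only if one of these ratios reaches $1/\theta_j$. By Ville's inequality this has probability at most $n\theta_j=2^{-j}\delta$. Summing over $j\ge1$ gives error at most $\delta$.

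The same argument shows that, for every $h$ and $j$,
$$\Pr[\text{copy }j\text{ ever discards }h\mid h^*=h]\le1/4.\tag{2}$$

### B.2 Cost Analysis

Fix a $\delta$-PAC algorithm whose expected costs $C_h$ satisfy $\sum_h\pi_hC_h\le2\,\mathrm{OPT}_\delta$. In stage $k$, call $h$ *cheap* if $C_h\le B_k/100$. Call a round *good* if $p$ gives the cheap hypotheses mass at least $0.9$. In a given round, define
$$\Phi(\sigma)=\sum_hp_hD(Q^\sigma,P_h^\sigma)+\sum_hq_hD_\lambda(Q^\sigma,P_h^\sigma).$$
By Lemma 1, $\Phi(\sigma)$ lies between $1/10$ and $12$ times the score of $\sigma$. Put $\varepsilon_0=8\cdot10^{-5}$.

**Lemma 4.** In a good round, some policy $\sigma^*$ that never spends more than $B_k$ has $\Phi(\sigma^*)\ge\varepsilon_0$.

*Proof.* Let $\sigma^*$ run the fixed algorithm from scratch. It halts without an answer if the next action would exceed the budget, or if the algorithm is undefined on the current history. Under a cheap $g$, it answers $f(g)$ with probability at least $0.75-0.01$.

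Suppose the first sum in $\Phi(\sigma^*)$ is below $\varepsilon_0$. Let $G$ be the set of cheap $g$ with $D(Q^{\sigma^*},P_g^{\sigma^*})\le10\varepsilon_0$. Markov's inequality gives $p(G)\ge0.8$. For $g\in G$, the total variation distance is at most $0.04$, so under $Q$ the answer is $f(g)$ with probability at least $0.7$. Thus all members of $G$ have the same answer $z$.

Let $E$ be the event of answering $z$. Take any $h$ with $f(h)\ne z$, so that $P_h^{\sigma^*}(E)\le\delta$. Let $M=(P_h^{\sigma^*}/Q^{\sigma^*})^\lambda$. Jensen's inequality gives $\mathbb E_Q[M\mathbf 1_E]\le\delta^\lambda=1/2$, and hence $\mathbb E_Q[(1-M)\mathbf 1_E]\ge0.2$. By (1),
$$2D_\lambda(Q^{\sigma^*},P_h^{\sigma^*})\ge\mathbb E_Q(1-M)^2\ge0.04.$$
For $g\in G$, the distribution $q^g$ is supported on such $h$. So the second sum is at least $0.8\cdot0.02>\varepsilon_0$. ∎

For the policy $\sigma$ returned by the planner, define
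$$\gamma_g=\sum_hq^g_h\,D_\lambda(P_g^\sigma,P_h^\sigma)\in[0,1].$$
In a good round, Lemmas 4, 3 and 2 give, in that order,
$$\frac{\varepsilon_0}{120\alpha}\le\Phi(\sigma)\le\sum_gp_g\big[5D(Q^\sigma,P_g^\sigma)+2\gamma_g\big]\le4800\,I_p(\sigma)+2\sum_gp_g\gamma_g.\tag{3}$$

Say that a copy is *active* at stage $k$ if it has not answered in an earlier stage and $h^*\in U$ after the discarding step of stage $k$. Fix copy $j$, and let $\eta_k$ be the probability that it is active at stage $k$.

**Lemma 5.** If $K$ is large enough, then $\eta_{k+1}\le\eta_k/4+10\,\pi\{h:100C_h>B_k\}$.

*Proof.* Condition on the copy's history before stage $k$ and on its being active. Under this conditioning, $p$ is the posterior of $h^*$ in every round of the stage. By the chain rule for mutual information, the expected sum of $I_p(\sigma)$ over these rounds is at most $\ln n$.

Let $\Gamma$ be the sum of $\gamma_{h^*}$ over the same rounds. Its expectation equals the expected sum of $\sum_gp_g\gamma_g$. To bound it, condition further on $h^*=g$ and let
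$$\Psi=\sum_{h\text{ rival of }g}(L_h/L_g)^\lambda.$$
This quantity has three properties.

- At the start of the stage, $\Psi\le n(4n)^\lambda\le2n^{3/2}$, because $g\in U$.
- Before every round, $\Psi>\theta_j^\lambda\ge\frac12(2^jn)^{-1/2}$, because the copy has not answered.
- Given the past, the expected value of $\Psi$ after a round is $(1-\gamma_g)\Psi$.

Let $Y$ be $\Psi$ times the exponential of the sum of $\gamma_g$ over the completed rounds of the stage. By the third property, $Y$ is a nonnegative supermartingale. Ville's inequality gives $\mathbb E\ln(\sup Y/Y_0)\le1$. Just before the last round performed, $Y\ge\theta_j^\lambda e^{\Gamma-1}$. Therefore
$$\mathbb E\,\Gamma\le2+\ln(4n^22^{j/2})=O(j+\ln n).$$

Summing (3), we find that the expected number of good rounds is $O(\alpha(j+\ln n))$. For large $K$ this is at most $T_j/4$. So with probability at most $1/4$, all $T_j$ rounds take place and are good.

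The posterior mass of the hypotheses that are not cheap is a martingale. By Ville's inequality, the probability that some round is not good is at most 10 times the conditional probability that $h^*$ is not cheap.

The copy can be active at stage $k+1$ only if one of these two events occurs. Removing the conditioning proves the lemma. ∎

We now sum over stages. For each $h$, the budgets $B_k$ below $100C_h$ add up to at most $200C_h$. Multiply Lemma 5 by $B_{k+1}=2B_k$ and sum over a finite range of $k$. Letting the range grow gives
$$\sum_kB_k\eta_k\le2B_0+8000\sum_h\pi_hC_h.$$
Let $\kappa_j$ be the first stage at which copy $j$ is not active. Then
$$\mathbb EB_{\kappa_j}=B_0+\sum_kB_k\eta_k=O(\mathrm{OPT}_\delta+R),\tag{4}$$
uniformly in $j$.

Let $J$ be the first copy that never discards $h^*$. It answers before its stage $\kappa_J$, so the algorithm ends before epoch $J+\kappa_J$. Given the past, epoch $\ell$ has expected cost at most
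$$\sum_{j\le\ell}T_j(\beta B_{\ell-j}+R)=O(\alpha\beta\log n)\,B_\ell.$$
The total expected cost is therefore $O(\alpha\beta\log n)\,\mathbb E[2^JB_{\kappa_J}]$.

Given $h^*$, the event $J\ge j$ is independent of copy $j$. By (2), it has probability at most $4^{1-j}$. Hence
$$\mathbb E[2^JB_{\kappa_J}]\le\sum_{j\ge1}2^j4^{1-j}\,\mathbb EB_{\kappa_j}=O(\mathrm{OPT}_\delta+R).$$
Since $\pi$ has full support, the algorithm also stops almost surely under every hypothesis. ∎

*Running time.* The same calculation bounds the expected sum of the budgets of all rounds. It thus suffices to spend time $N^{O(d)}B_k$ per round and polynomial time per action. To give the planner short rational data, round the rates down to powers of two, and round the weights down to multiples of $\varepsilon_0/(48n)$. The policy of Lemma 4 has score at least $\varepsilon_0/12$, so this changes only the constant in (3).

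## C Proof of Proposition 2

Add targets of weight zero so that there are exactly $r=2n$.

### C.1 From Rates to Colors

Define an auxiliary MDP. Its state set $V$ consists of $S$, a terminal state $\bot$, and tuples $(a,y,i,\epsilon)$ with $a\in A$, $y\in S$, $i\le r$ and $\epsilon\in\{0,1\}$.

At $x\in S$, one may move to $\bot$ or *attempt* an action $a\in A(x)$. With probability $c(a)/(B+c(a))$ the attempt *aborts*: the action is not performed, and the process moves to $\bot$. Otherwise $a$ is performed with outcome $y\sim Q_a$. The process then passes through
$$(a,y,1,\epsilon_1),\dots,(a,y,r,\epsilon_r)$$
and arrives at $y$. Here the $\epsilon_i\sim\mathrm{Ber}(w_i(a))$ are independent. The states $(a,y,i,1)$ have *color* $i$, and all other states are uncolored. The expected time to reach $\bot$ is bounded uniformly over strategies.

The learner can run any auxiliary strategy in the real system, by flipping the extra coins itself and halting wherever the strategy is undefined. An attempt has expected cost $B$ times its abort probability, and at most one attempt aborts. So the expected cost is at most $B$ under every kernel.

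Colors and coverage are related in both directions.

(i) Run a policy $\sigma'$ that never spends more than $B$ in the auxiliary MDP. Given its full transcript, no attempt aborts with probability $\prod_t(1+c(a_t)/B)^{-1}\ge1/e$. Also $1-\prod_t(1-w_i(a_t))\ge\frac12\min\{1,\sum_tw_i(a_t)\}$. So color $i$ is visited with probability at least $\mathrm{Cov}_Q(\sigma',w_i)/6$.

(ii) Let an auxiliary strategy induce the policy $\sigma$, and put $W_t=\sum_{s\le t}w_i(a_s)$. It visits color $i$ with probability at most
$$\Pr[W_\infty>1]+\mathbb E\sum_tw_i(a_t)\mathbf 1\{W_t\le1\}\le2\,\mathrm{Cov}_Q(\sigma,w_i).$$

It therefore suffices to maximize $\sum_i\omega_i\Pr[\text{color }i\text{ is visited}]$ within a factor $b+2$.

### C.2 Hops and Memory

A *hop* from $v\in V$ is an auxiliary strategy that starts at $v$ and pauses at a stopping time, possibly zero. Let $\mathcal K_v$ be the set of laws of the state where a hop pauses. Then $\nu\in\mathcal K_v$ if and only if there are numbers $\phi(u,o)\ge0$, one for each state $u$ and option $o$ available there, such that
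$$\nu(u)+\sum_o\phi(u,o)=\mathbf 1\{u=v\}+\sum_{u',o}\phi(u',o)\Pr[u\mid u',o]\qquad\text{for all }u\in V.\tag{5}$$
Indeed, the expected usage counts of a hop satisfy (5). Conversely, given a solution, pause or choose $o$ at $u$ in proportion to $\nu(u)$ and $\phi(u,o)$, and pause if all of these vanish. The left sides of (5) solve the linear system for this rule's expected visit counts. That system has a unique solution because the process terminates, so the rule pauses with law $\nu$. In particular, $\mathcal K_v$ is convex.

Next consider the tree whose nodes are the sequences of at most $d$ nonnegative integers with sum at most $b$. The parent of a sequence is obtained by deleting its last entry. Order siblings by decreasing last entry, so that a node ending in $i$ has exactly $i$ later siblings. There are $\binom{b+d}d\ge r$ nodes at depth $d$.

Keep the first $r$ nodes in preorder and call them $0,\dots,r-1$. Write $\mathrm{sub}(s)$ for the retained subtree rooted at $s$. The nodes from $s$ onward lie in $\mathrm{sub}(s)$ or below a later sibling of a node on the path to $s$. There are at most $b$ such siblings. Thus
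$$\{s,\dots,r-1\}\text{ is a disjoint union of at most }b+1\text{ sets }\mathrm{sub}(s'),\text{ each with }s'\ge s.\tag{6}$$

Let $X_0=x_0,X_1,\dots,X_r$ be a sequence of checkpoints in $V$. The *memory* $\xi_t$ lists the $X_s$ for $s$ on the path from the root to $t$. It has at most $d+1$ entries and ends with $X_t$. The parent of $t+1$ lies on the path to $t$, so $(\xi_t,X_{t+1})$ determines $\xi_{t+1}$. If $t\in\mathrm{sub}(s)$, then $\xi_t$ extends $\xi_s$.

### C.3 The Linear Program

For $0\le t<r$, the variable $\mu_t(\xi,v)\ge0$ stands for $\Pr[\xi_t=\xi,\ X_{t+1}=v]$. Write $\mu_t(\xi)=\sum_v\mu_t(\xi,v)$, and let $\mu_t^i(\xi)$ be the same sum over the states of color $i$. We maximize $\sum_i\omega_i\sum_{t,\xi}\mu^i_t(\xi)$ subject to the following constraints.

- **(L1)** $\mu_0(\xi)=\mathbf 1\{\xi=(x_0)\}$, and $\mu_{t+1}(\xi)$ is the total $\mu_t$-mass of the pairs that lead to memory $\xi$.
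- **(L2)** $\mu_t(\xi,\cdot)\in\mu_t(\xi)\,\mathcal K_v$, where $v$ is the last entry of $\xi$.
- **(L3)** For every node $s$, memory $\xi$ and color $i$,
$$\sum_{t\in\mathrm{sub}(s)}\ \sum_{\xi'\text{ extending }\xi}\mu_t^i(\xi')\le\mu_s(\xi).$$

Constraint (L2) is linear: use (5) with the indicator multiplied by $\mu_t(\xi)$. The program has size $N^{O(d)}$.

*The program is a relaxation.* Given any auxiliary strategy, let $X_t$ be the state where it meets its $t$-th new color, or $\bot$ if there is none. Given the history up to $X_t$, the continuation to $X_{t+1}$ is a hop. So (L2) holds by convexity. Constraint (L1) is immediate, and (L3) holds because no color occurs at two checkpoints. The objective equals the value of the strategy.

*Rounding.* Take an optimal solution. At checkpoint $t$ with memory $\xi$, perform a hop with end law $\mu_t(\xi,\cdot)/\mu_t(\xi)$, which exists by (L2). Halt after $r$ hops. By (L1) and induction, $(\xi_t,X_{t+1})$ has law $\mu_t$.

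By (L3), given $\xi_s$, the expected number of $t\in\mathrm{sub}(s)$ for which $X_{t+1}$ has color $i$ is at most 1. Later checkpoints depend on the past only through $\xi_s$. So the same bound holds given $X_0,\dots,X_s$.

Let $Z_i$ count the checkpoints of color $i$. Condition on $X_0,\dots,X_s$, where $X_s$ is the first such checkpoint. By (6), the expected number of later ones is at most $b+1$. Hence
$$\mathbb EZ_i\le(b+2)\Pr[Z_i\ge1].$$
The optimum of the program is $\sum_i\omega_i\mathbb EZ_i$, so the rounded strategy is a $(b+2)$-approximation. Together with (i) and (ii), this gives $\alpha=12(b+2)$ and $\beta=1$. ∎

## D Goal-Reaching and Switching-Cost Versions

**Proof of Theorem 2.** Run only copy 1, and keep $U=H$ throughout. Replace the targets with weights $q_h$ by a single target of weight 1, whose rate is 1 on the designated action and 0 elsewhere. Stop after the first round in which that action is performed.

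Let $E$ be the event that a policy performs the designated action, and put
$$\Phi(\sigma)=\sum_hp_hD(Q^\sigma,P_h^\sigma)+Q^\sigma(E).$$
Again $\Phi$ lies between $1/10$ and $12$ times the score. Summing $x\le2y+2(\sqrt x-\sqrt y)^2$ over $E$ shows that any two laws satisfy
$$P(E)\le2P'(E)+4D(P,P').\tag{7}$$

Define $C_h$ and $\sigma^*$ as before, from a near-optimal goal-reaching strategy. In a good round, (7) gives $0.9\cdot0.99\le4\Phi(\sigma^*)$, so Lemma 4 holds. Applying (7) with the roles exchanged gives (3) with $\gamma_g=P_g^\sigma(E)$.

Now $\mathbb E\,\Gamma$ is the expected number of successful rounds in a stage, which is at most 1. So Lemma 5 and (4) hold by the same proofs. Stage $k$ has expected cost $O(\alpha\beta\log n)B_k$, and the theorem follows from Proposition 2. ∎

For switching costs we use the following result.

**Theorem 5 ([18]; see [19]).** Fix $\varepsilon>0$. Given a rooted metric on $M$ points, a monotone submodular function $F$ on the points, and a length $\Lambda$, one can find in polynomial time a rooted path of length $O(\log^{2+\varepsilon}M)\Lambda$ whose value is at least a constant fraction of the best value of a rooted path of length $\Lambda$.

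**Proof of Theorem 3.** Let the state be the last test together with its outcome, and allow free restarts, so that $R=0$. This can only lower the optimum. Simulating each restart by walking back to the starting point at most doubles the cost. The rates in Algorithm 1 depend only on the test performed, so it suffices to give a planner for such rates.

For a test with price $c$, let a *bundle* consist of $\lceil B/(mc)\rceil$ repetitions. Create $m$ bundles for each test. Attach each bundle to the location of its test by an edge whose length is the bundle's price. For a set of bundles, let
$$F=\sum_i\omega_i\min\Big\{1,\sum_a w_i(a)\Big\},$$
where the inner sum runs over all repetitions in these bundles. This function is monotone and submodular.

Consider an action sequence of cost at most $B$. Rounding its test counts up to whole bundles uses at most $m$ bundles per test, and adds at most $B/m$ to the price of each test. Its travel, including returns, has length at most $2B$. So some rooted path of length at most $6B$ has $F$-value at least the score of this sequence.

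Conversely, the tests on any rooted path can be performed at a cost no larger than its length. Theorem 5 therefore gives an $(O(1),O(\log^{2+\varepsilon}m))$-planner. Apply Proposition 1. ∎

## E Proof of Theorem 4

In *group Steiner tree on trees*, we are given a rooted tree with edge lengths and $k$ sets of vertices, called groups. We seek a shortest rooted subtree that meets every group. Let $\mathrm{opt}$ be its length.

**Theorem 6 ([16, 17]).** Consider randomized quasi-polynomial-time algorithms for this problem. None has ratio $o(\log^2k/\log\log k)$, under the assumptions of Theorem 4(1). None has ratio $\log^{2-\varepsilon}k$, under the assumption of Theorem 4(2).

These papers state their conclusions with zero-error classes, and [17] states its main result for directed Steiner tree. Both use a randomized gap reduction to group Steiner tree on trees, which gives the bounded-error form above.

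*Parts 1 and 2.* By standard scaling, at a loss of a factor 2, we may assume that the lengths are polynomially bounded positive integers. We may also assume that no group contains the root.

Take hypotheses $0,\dots,k$ with $f(h)=h$ and $\pi_0=1/2$, the remaining mass being uniform. The states are the vertices, together with a state "found $i$" for each group. An action traverses an edge in one direction and costs its length. It leads to the far endpoint, except that under hypothesis $i\ge1$, entering a vertex of group $i$ leads to "found $i$". The actions of the root are available everywhere, so $R=0$.

Traversing an optimal subtree identifies the hypothesis without error. Thus $\mathrm{OPT}_\delta\le2\,\mathrm{opt}$.

Now simulate an algorithm of ratio $\rho$ under hypothesis 0. Its runs under 0 and $i$ agree until it enters group $i$. So it answers 0 without entering group $i$ with probability at most $\delta$. It therefore enters every group with probability at least $1-(k+1)\delta=3/4$.

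The edges it uses form a rooted subtree of expected length at most $2\rho\,\mathrm{OPT}_\delta\le4\rho\,\mathrm{opt}$. Apply Markov's inequality to the length and to the running time. With probability at least $1/2$, we obtain a feasible subtree of length at most $32\rho\,\mathrm{opt}$ in quasi-polynomial time. Theorem 6 gives both claims.

*Part 3.* Take a CNF formula with $m$ variables and $k$ clauses, and use the same hypotheses and prior. The states are $0,\dots,m$ and "found $i$" for each clause. At state $t-1$, two unit-cost actions assign a value to variable $t$. Each leads to state $t$, unless the true hypothesis is a clause $i$ satisfied by this value, in which case it leads to "found $i$". From state $m$ and from the "found" states, the only action returns to state 0, at cost $R$.

If the formula is satisfiable, then $\mathrm{OPT}_\delta\le m$. Suppose an algorithm has polynomial ratio $\rho$, and choose a polynomially bounded $R\ge16\rho m$. Under hypothesis 0, it uses the return action with probability at most $1/8$. As above, the values it chooses satisfy every clause with probability at least $3/4$. Hence, with probability at least $1/2$, its first pass yields a satisfying assignment within quasi-polynomial time. This would give randomized quasi-polynomial-time algorithms for NP. ∎
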